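# Sharp Duality Gap Tolerances for the Preconditioned Proximal Point Algorithm on Exclusive Lasso and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Yuan, Sun and Toh solve exclusive lasso models by a preconditioned proximal point algorithm whose $k$-th subproblem is solved through its dual up to a gap of $\epsilon_k^2/(2\sigma_k)$. They prove that the iterates converge if $\sum\epsilon_k<\infty$. We determine how far this condition can be relaxed for solvable problems with a convex $C^2$ loss, when the gap test is the only stopping criterion and the inner solver is arbitrary. For strictly convex losses and piecewise linear-quadratic regularizers, including exclusive lasso linear and logistic regression, convergence is guaranteed if and only if $\epsilon_k^2/\sigma_k\to0$, even though solutions need not be unique. For losses that are strongly convex on compact sets and general convex regularizers, the exact condition is $\sum\epsilon_k^2<\infty$; a single group lasso problem with four variables shows its necessity. Summability cannot be relaxed at all for general convex losses with the exclusive lasso, or for strictly convex losses with general convex regularizers. For polynomial parameter sequences, we also find the exact threshold for losses with growth of order $q$.

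**AMS classification:** 90C25; 90C31; 65K05

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $c\in\mathbb R^n$ and $\lambda>0$, consider the model
$$
\min_{x\in\mathbb R^n}\ \big\{f(x):=h(Ax)-\langle c,x\rangle+\lambda p(x)\big\},\tag{1}
$$
where the loss $h:\mathbb R^m\to\mathbb R$ is convex and $C^2$, and the regularizer $p$ is closed, proper and convex. We assume that the solution set $\Omega$ is nonempty. Our main example is the weighted exclusive lasso regularizer $p(x)=\sum_j\|w_{g_j}\circ x_{g_j}\|_1^2$ [12, 19], where the weights $w$ are positive and the groups $g_j$ partition the features. It is piecewise linear-quadratic (PLQ), and $\Omega$ need not be a singleton.

Lin, Yuan, Sun and Toh [12] solve (1) by a preconditioned proximal point algorithm (PPA). For $\tau>0$ and a positive nondecreasing sequence $\{\sigma_k\}$, the $k$-th subproblem is to minimize $f_k(x):=h_k(Ax)+p_k(x)$, where
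$$
h_k(y):=h(y)+\frac{\tau}{2\sigma_k}\|y-Ax^k\|^2,\qquad p_k(x):=\lambda p(x)-\langle c,x\rangle+\frac1{2\sigma_k}\|x-x^k\|^2 .
$$
Its dual objective is $\psi_k(u):=\inf_y\{h_k(y)-\langle u,y\rangle\}+\min_x\{p_k(x)+\langle u,Ax\rangle\}$. An inner solver returns a vector $u^{k+1}$, and the algorithm sets
$$
x^{k+1}={\rm Prox}_{\sigma_k\lambda p}\big(x^k+\sigma_kc-\sigma_kA^Tu^{k+1}\big).\tag{2}
$$
We call any sequence of the form (2) a *run*. Given tolerances $\epsilon_k>0$, a run is *admissible* if
$$
G_k:=f_k(x^{k+1})-\psi_k(u^{k+1})\le\frac{\epsilon_k^2}{2\sigma_k}\quad\text{for all }k\ge0.\tag{A}
$$
We call $\{\epsilon_k\}$ *safe* for a class of problems if every admissible run of every problem in the class converges to a solution. Theorem 2.1(1) of [12], which rests on [11], says that summable tolerances are safe. We ask which other tolerances are.

When an iterate may be any point within distance $\epsilon_k$ of the exact proximal point, Rockafellar [15] observed that summability is needed, since otherwise the iterates can wander inside $\Omega$. This does not settle our question. Errors enter (2) only through $A^T$, whereas $\Omega$ is parallel to $\ker A$ for a strictly convex loss. For $\tau=0$, the $\varepsilon$-subgradient argument of [5] shows that $\sum\epsilon_k^2<\infty$ suffices; see also [13, Lemma 3.3]. Work on nonsummable errors, such as [10, 18], provides approximate solutions, and the error forgetting of Bregman iteration for piecewise linear objectives [17] concerns the distance to the solution set. For augmented Lagrangian methods, multipliers are known to converge under a relative error test [1, 7], and to be bounded for a safeguarded method under an error bound [2]. None of these results identifies the safe tolerances for (2).

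Our contributions are the following.

1. We prove that for a strictly convex loss and a PLQ regularizer, every run with $G_k\to0$ converges. No summability is needed, and $\Omega$ may be unbounded (Theorem 3.3).
2. We construct nonconvergent runs showing that each condition in Table 1 is necessary as well as sufficient, for every $\tau>0$ and every $\{\sigma_k\}$ (Theorem 5.1). All our examples have compact $\Omega$, as assumed in [12].
3. We describe two boundaries between these regimes. For least squares, the sum of a norm over two groups tolerates all vanishing gaps exactly when the norm is polyhedral (Proposition 4.3). For losses with growth of order $q$, general regularizers and $\sigma_k=(k+1)^\nu$, the tolerances $(k+1)^{-a}$ are safe exactly when $a>\max\{1/2,\,1-(1+\nu)/q\}$ (Theorem 5.2).

**Table 1.** Necessary and sufficient conditions for $\{\epsilon_k\}$ to be safe when $\tau>0$.

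| Class of losses | Exclusive lasso, or all PLQ regularizers | All convex regularizers |
|---|---|---|
| convex | $\sum\epsilon_k<\infty$ | $\sum\epsilon_k<\infty$ |
| strictly convex | $\epsilon_k^2/\sigma_k\to0$ | $\sum\epsilon_k<\infty$ |
| strongly convex on compact convex sets | $\epsilon_k^2/\sigma_k\to0$ | $\sum\epsilon_k^2<\infty$ |

For instance, take the schedule $\sigma_k=3^{\lfloor k/2\rfloor}$ suggested in [12]. Exclusive lasso linear and logistic regression then allow any $\epsilon_k=o(3^{k/4})$. The group lasso can fail with $\epsilon_k=(k+1)^{-1/2}$, although its gaps then decay geometrically.

Section 2 derives the basic consequences of criterion (A), and Section 3 treats PLQ regularizers. Section 4 contains the examples. The exact conditions are assembled in Section 5, and Section 6 concludes.

**Notation and preliminaries:** Let $f^*$ be the optimal value of (1), $\mathcal M:=I_n+\tau A^TA$ and $\|x\|_{\mathcal M}^2:=\langle x,\mathcal Mx\rangle$. Thus $f_k(x)=f(x)+\|x-x^k\|_{\mathcal M}^2/(2\sigma_k)$. We allow $\tau=0$ unless a statement requires $\tau>0$. The normal cone to a convex set $S$ at $x$ is $\mathcal N_S(x)$.

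We use two standard facts. First, if $\varphi$ is a closed proper convex PLQ function, then the graph of $\partial\varphi$ is a finite union of polyhedra, and the set of minimizers of $\varphi$ is a polyhedron [16, 10.21, 11.14, 12.30]. Second, the distance from a point to a nonempty polyhedron $\{x:Bx\le\beta\}$ is at most a constant times $\|(Bx-\beta)_+\|$. This is Hoffman's bound [8].

## 2. The duality gap criterion and its consequences

### 2.1 A formula for the gap

The point (2) minimizes $p_k+\langle u^{k+1},A\,\cdot\,\rangle$. Hence, with $H_k:=h_k-\langle u^{k+1},\cdot\rangle$,
$$
G_k=H_k(Ax^{k+1})-\inf H_k.\tag{3}
$$
All our examples are built with the following consequence of (3).

**Proposition 2.1.** *Suppose that $h-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\ge0$ and $\tau+\mu\sigma_k>0$. For each $r^k\in\mathbb R^m$, exactly one point $x^{k+1}$ satisfies*
$$
0\in\partial f(x^{k+1})+\sigma_k^{-1}\mathcal M(x^{k+1}-x^k)+A^Tr^k.\tag{4}
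$$
*This point is given by (2) with $u^{k+1}=\nabla h_k(Ax^{k+1})+r^k$, and*
$$
2\sigma_kG_k\le\frac{\sigma_k^2\|r^k\|^2}{\tau+\mu\sigma_k}.
$$

*Proof.* Inclusion (4) characterizes the minimizer of the strongly convex function $f_k+\langle r^k,A\,\cdot\,\rangle$. It can be written as $0\in\partial p_k(x^{k+1})+A^Tu^{k+1}$, which is (2). The function $H_k$ is strongly convex with modulus $\mu+\tau/\sigma_k$ and has gradient $-r^k$ at $Ax^{k+1}$. By (3), $G_k\le\|r^k\|^2/(2\mu+2\tau/\sigma_k)$. ∎

Next we show that vanishing gaps suffice for the objective values.

**Proposition 2.2.** *Suppose that $R:=\sup\{{\rm dist}(x,\Omega):f(x)\le f^*+1\}$ is finite. Then every run with $G_k\to0$ satisfies $f(x^k)\to f^*$ and $(x^{k+1}-x^k)/\sigma_k\to0$.*

*Proof.* Weak duality gives
$$
f_k(x^{k+1})\le f_k(x)+G_k\quad\text{for all }x.\tag{5}
$$
For $k\ge1$, the number $e_k:=f(x^k)-f^*$ is finite. Put $m_k:=\max\{1,e_k\}$, and let $\bar x$ be the projection of $x^k$ onto $\Omega$. The point $\bar x+(x^k-\bar x)/m_k$ also projects to $\bar x$ and has value at most $f^*+1$. Therefore $\|x^k-\bar x\|\le Rm_k$.

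Let $C:=\max\{1,\lambda_{\max}(\mathcal M)R^2/\sigma_0\}$ and $\theta:=e_k/(Cm_k^2)\in[0,1]$. Taking $x=x^k+\theta(\bar x-x^k)$ in (5), we obtain
$$
e_{k+1}\le(1-\theta)e_k+\tfrac12C\theta^2m_k^2+G_k=e_k-\frac{\min\{e_k,1\}^2}{2C}+G_k .
$$
Fix $\delta\in(0,1)$. Eventually $G_k\le\delta^2/(4C)$. From then on, $e_k$ decreases by at least $\delta^2/(4C)$ when $e_k\ge\delta$, and increases by at most $\delta$ otherwise. Thus $\limsup e_k\le2\delta$, and so $e_k\to0$.

Finally, (5) with $x=x^k$ gives $\|x^{k+1}-x^k\|^2/(2\sigma_k)\le e_k+G_k\to0$. Since $\sigma_k\ge\sigma_0$, the second claim follows. ∎

If $\Omega$ is compact, so are the level sets of $f$. Then $R<\infty$, and vanishing gaps imply ${\rm dist}(x^k,\Omega)\to0$. The remaining question is whether the iterates keep moving along $\Omega$.

### 2.2 A sufficient condition for losses with growth of order $q$

For $q\ge2$, we say that $h$ has *growth of order $q$* if for every $\bar y$ there is $\mu>0$ such that
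$$
h(y)-h(\bar y)-\langle\nabla h(\bar y),y-\bar y\rangle\ge\mu\|y-\bar y\|^q\quad\text{whenever }\|y-\bar y\|\le1.\tag{6}
$$
A loss that is strongly convex on compact convex sets has growth of order $2$.

**Proposition 2.3.** *If $h$ has growth of order $q$ and*
$$
\sum_k\Big(\epsilon_k^2+\epsilon_k^{q/(q-1)}\sigma_k^{-1/(q-1)}\Big)<\infty,
$$
*then every admissible run converges to a point of $\Omega$.*

*Proof.* Fix $x^*\in\Omega$ and put $\rho:=\|Ax^{k+1}-Ax^*\|$. For $\theta\in(0,1]$, compare $\inf H_k$ with the value of $H_k$ at $(1-\theta)Ax^{k+1}+\theta Ax^*$. Since $H_k-\frac{\tau}{2\sigma_k}\|\cdot\|^2$ is convex, (3) gives
$$
H_k(Ax^*)\ge H_k(Ax^{k+1})+\frac{\tau(1-\theta)\rho^2}{2\sigma_k}-\frac{G_k}{\theta}.
$$
Moreover, the value of $p_k+\langle u^{k+1},A\,\cdot\,\rangle$ at $x^*$ exceeds its value at $x^{k+1}$ by at least $\|x^{k+1}-x^*\|^2/(2\sigma_k)$. Add these two inequalities and choose $\theta=\epsilon_k/(\epsilon_k+\sqrt\tau\rho)$. Using (A), we get
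$$
\|x^{k+1}-x^*\|_{\mathcal M}^2+2\sigma_k\big(f(x^{k+1})-f^*\big)\le\|x^k-x^*\|_{\mathcal M}^2+2\sqrt\tau\,\epsilon_k\rho+\epsilon_k^2.\tag{7}
$$

Since $c-A^T\nabla h(Ax^*)\in\lambda\partial p(x^*)$, condition (6) at $\bar y=Ax^*$ and convexity give $f(x^{k+1})-f^*\ge\mu\rho\min\{\rho^{q-1},1\}$. For large $k$ we have $2\sqrt\tau\epsilon_k\le\mu\sigma_k$. Hence either
$$
2\sqrt\tau\epsilon_k\rho\le\sigma_k\big(f(x^{k+1})-f^*\big)\qquad\text{or}\qquad\rho\le\Big(\frac{2\sqrt\tau\epsilon_k}{\mu\sigma_k}\Big)^{1/(q-1)}.
$$
In both cases, for a constant $C$ independent of $k$,
$$
\|x^{k+1}-x^*\|_{\mathcal M}^2+\sigma_k\big(f(x^{k+1})-f^*\big)\le\|x^k-x^*\|_{\mathcal M}^2+\epsilon_k^2+C\epsilon_k^{q/(q-1)}\sigma_k^{-1/(q-1)}.
$$
It follows that $f(x^k)\to f^*$ and that $\|x^k-x^*\|_{\mathcal M}$ converges for every $x^*\in\Omega$. The run therefore has a cluster point in $\Omega$. Taking this point as $x^*$ proves convergence. ∎

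**Remark 1.** When $\tau=0$, the cross term in (7) disappears, and we recover the known sufficiency of $\sum\epsilon_k^2<\infty$ for all convex losses. The three entries $\sum\epsilon_k<\infty$ in Table 1 are thus caused by the proximal term in $Ax$, which [12] adds to make the dual smooth.

## 3. A convergence theorem without summability for PLQ regularizers

### 3.1 Two polyhedral properties

The first proposition says that a small subgradient of a PLQ function is an exact normal to its set of minimizers at a nearby point. The distance estimate in it is due to Robinson [14].

**Proposition 3.1.** *Let $\varphi$ be a closed proper convex PLQ function whose set $F$ of minimizers is nonempty. There are $\delta,L>0$ such that, whenever $\zeta\in\partial\varphi(x)$ and $\|\zeta\|\le\delta$, some $x'\in F$ satisfies*
$$
\|x-x'\|\le L\|\zeta\|\qquad\text{and}\qquad\zeta\in\mathcal N_F(x').
$$

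*Proof.* Write the graph of $\partial\varphi$ as a finite union of polyhedra. Their projections onto the $\zeta$-space are closed. Choose $\delta$ smaller than the distance from $0$ to each projection that does not contain $0$.

Then $(x,\zeta)$ lies in one of these polyhedra, say $\Gamma$, that meets $\mathbb R^n\times\{0\}$. Hoffman's bound gives $(x',0)\in\Gamma$ with $\|x-x'\|\le L\|\zeta\|$, where one constant $L$ serves all the polyhedra. In particular, $x'\in F$.

For $t\in(0,1]$, the point $(x'+t(x-x'),t\zeta)$ lies in $\Gamma$. Monotonicity of $\partial\varphi$ gives $\langle t\zeta,x'+t(x-x')-v\rangle\ge0$ for every $v\in F$. Dividing by $t$ and letting $t\downarrow0$ shows that $\zeta\in\mathcal N_F(x')$. ∎

The second proposition says that nearly active constraints cannot push a sequence around a polyhedron forever. It is in the spirit of the stability theorems for polyhedral reflection and sweeping processes [6, 9]. We give a direct proof through eventual Fejér monotonicity, called Fejér* monotonicity in [3].

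**Proposition 3.2.** *Let $S=\{x:\langle a_i,x\rangle\le\beta_i,\ i\in I\}$ be nonempty, with $I$ finite. Suppose that ${\rm dist}(x^k,S)\to0$ and $\eta_k\to0$. Suppose also that, for all large $k$, the vector $x^k-x^{k+1}$ is a nonnegative combination of those $a_i$ for which $\langle a_i,x^{k+1}\rangle\ge\beta_i-\eta_k$. Then $\{x^k\}$ converges to a point of $S$.*

*Proof.* Let $\hat x^k$ be the projection of $x^k$ onto the affine hull of $S$. Then $\|x^k-\hat x^k\|\to0$. Fix $v$ in the relative interior of $S$.

If constraint $i$ is active at $v$, it is active on the whole affine hull, so $\langle a_i,\hat x^{k+1}-v\rangle=0$. If it is inactive at $v$, then for large $k$ the inequality $\langle a_i,x^{k+1}\rangle\ge\beta_i-\eta_k$ implies $\langle a_i,\hat x^{k+1}-v\rangle>0$. Since $\hat x^{k+1}-v$ is parallel to the affine hull, for all large $k$ we have
$$
\langle\hat x^k-\hat x^{k+1},\hat x^{k+1}-v\rangle=\langle x^k-x^{k+1},\hat x^{k+1}-v\rangle\ge0 .
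$$
Thus $\|\hat x^k-v\|$ is eventually nonincreasing. The sequence $\{x^k\}$ is therefore bounded, and any two cluster points $z,z'\in S$ satisfy $\|z-v\|=\|z'-v\|$. Letting $v\to z$ through the relative interior gives $z=z'$. ∎

### 3.2 Convergence under vanishing gaps

We now combine the two properties.

**Theorem 3.3.** *Let $h$ be strictly convex, let $p$ be PLQ, and let $\Omega$ be nonempty. Then every run with $G_k\to0$ converges to a point of $\Omega$.*

*Proof.* Fix $x^*\in\Omega$, put $y^*:=Ax^*$ and $u^*:=\nabla h(y^*)$, and define
$$
D(y):=h(y)-h(y^*)-\langle u^*,y-y^*\rangle,\qquad\varphi(x):=\lambda p(x)-\lambda p(x^*)-\langle c-A^Tu^*,x-x^*\rangle .
$$
Both functions are nonnegative, and $f(x)-f^*=D(Ax)+\varphi(x)$. The convex function $D$ vanishes only at $y^*$, so its level sets are compact. The set $F:=\{x:\varphi(x)=0\}$ is a polyhedron, and $\Omega=\{x\in F:Ax=y^*\}$. By Hoffman's bound, for some constant $C$,
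$$
{\rm dist}(x,\Omega)\le C\big({\rm dist}(x,F)+\|Ax-y^*\|\big)\quad\text{for all }x.\tag{8}
$$

We first check that Proposition 2.2 applies. Take $\delta,L$ from Proposition 3.1 and put $s:=2/\delta^2$. If $f(x)\le f^*+1$, then $\varphi(x)\le1$, so $\tilde x:={\rm Prox}_{s\varphi}(x)$ satisfies $\|x-\tilde x\|\le\sqrt{2s}=2/\delta$. The subgradient $(x-\tilde x)/s\in\partial\varphi(\tilde x)$ has norm at most $\delta$. Hence ${\rm dist}(x,F)\le2/\delta+L\delta$. Since also $D(Ax)\le1$, (8) shows that $R<\infty$. We conclude that
$$
Ax^k\to y^*,\qquad(x^{k+1}-x^k)/\sigma_k\to0.\tag{9}
$$

Next we show that $u^{k+1}\to u^*$. For $d\in\mathbb R^m$ and $t>0$, (3) gives
$$
t\langle u^{k+1},d\rangle\le h_k(Ax^{k+1}+td)-h_k(Ax^{k+1})+G_k .
$$
By (9),
$$
\limsup_k\,\langle u^{k+1},d\rangle\le\frac{h(y^*+td)-h(y^*)}{t}+\frac{\tau t\|d\|^2}{2\sigma_0}.
$$
Letting $t\downarrow0$ and using both $d$ and $-d$ proves the claim.

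Finally, (2) says that
$$
x^k-x^{k+1}=\sigma_k\zeta^k+\sigma_kA^T(u^{k+1}-u^*)\quad\text{for some }\zeta^k\in\partial\varphi(x^{k+1}).\tag{10}
$$
The limits just proved give $\zeta^k\to0$. For large $k$, Proposition 3.1 provides $z^k\in F$ with $\|x^{k+1}-z^k\|\to0$ and $\zeta^k\in\mathcal N_F(z^k)$. In particular, ${\rm dist}(x^k,\Omega)\to0$ by (8).

Describe $\Omega$ by the inequalities defining $F$, together with $Ax\le y^*$ and $-Ax\le-y^*$. The first term in (10) is a nonnegative combination of the normals of the inequalities of $F$ that are active at $z^k$. The second is a nonnegative combination of the rows of $A$ and $-A$. The slacks of all these inequalities at $x^{k+1}$ tend to zero. Proposition 3.2 completes the proof. ∎

**Remark 2.** Let $\tau=0$, let $h=\frac12\|\cdot-b\|^2$, and let $p$ be the indicator function of $\mathbb R^n_+$. Then (2) is the multiplier update of the classical augmented Lagrangian method for
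$$
\min_u\ \big\{\tfrac12\|u\|^2+\langle b,u\rangle:A^Tu\ge c\big\}.
$$
Here $2G_k=\|u^{k+1}+b-Ax^{k+1}\|^2$ is the squared gradient norm of the augmented Lagrangian. If this quadratic program is feasible, the multipliers therefore converge whenever the inner gradient norms tend to zero, however slowly.

## 4. Examples of nonconvergent runs

### 4.1 Two exclusive lasso problems

We begin with two simple examples. The second adapts Rockafellar's observation [15] to criterion (A).

**Proposition 4.1.** *For the exclusive lasso regularizer, a nonconvergent admissible run exists in each of the following cases.*

1. *The loss is least squares, $m=n=1$, and $\epsilon_k^2/\sigma_k\not\to0$.*
2. *The loss is a $C^2$ loss of Huber type, $m=n=2$, $\tau>0$ and $\sum\epsilon_k=\infty$.*

*Proof.* (1) Take $A=1$, $c=0$, $h(y)=y^2/2$ and $\lambda p(x)=x^2/2$. By Proposition 2.1 with $\mu=1$, the choices $r^k=\pm\epsilon_k/\sqrt{\sigma_k}$ are admissible. Choose the signs so that $\{r^k\}$ does not converge. Inclusion (4) reads
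$$
2x^{k+1}+(1+\tau)(x^{k+1}-x^k)/\sigma_k=-r^k,
$$
so $\{x^k\}$ cannot converge.

(2) Let $\chi(t)=|t|$ for $|t|\ge1$, and $\chi(t)=(3+6t^2-t^4)/8$ otherwise. This function is convex and $C^2$, and $\chi(t)\ge-t$. Take $A=I_2$ and
$$
f(x)=\chi(x_1-2)+\chi(x_2-2)+\tfrac12\|x\|_1^2\ \ge\ 4-x_1-x_2+\tfrac12\|x\|_1^2\ \ge\ \tfrac72 .
$$
The value $7/2$ is attained exactly on $\Omega=\{x\ge0:x_1+x_2=1\}$. Any $x^k,x^{k+1}\in\Omega$ satisfy (4) with $r^k=-(1+\tau)(x^{k+1}-x^k)/\sigma_k$. By Proposition 2.1 with $\mu=0$, the step is admissible if $\|x^{k+1}-x^k\|\le\sqrt\tau\epsilon_k/(1+\tau)$. Since $\sum\epsilon_k=\infty$, a run can travel between the endpoints of $\Omega$ infinitely often. ∎

### 4.2 The group lasso and other nonpolyhedral norms

For the group lasso, an error orthogonal to $\Omega$ can produce a second-order displacement along $\Omega$. A similar mechanism underlies the drift caused by label noise in [4]. Consider
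$$
f(s_1,t_1,s_2,t_2)=\tfrac12(s_1+s_2-2)^2+\tfrac12t_1^2+\tfrac12t_2^2+\|(s_1,t_1)\|+\|(s_2,t_2)\| .\tag{11}
$$
Here $Ax=(s_1+s_2,t_1,t_2)$ and $h$ is a least squares loss. The identity
$$
f-\tfrac32=\tfrac12(s_1+s_2-1)^2+\tfrac12(t_1^2+t_2^2)+\sum_{i=1}^2\big(\|(s_i,t_i)\|-s_i\big)\tag{12}
$$
shows that $\Omega=\{(s,0,1-s,0):0\le s\le1\}$.

**Proposition 4.2.** *If $\sum\epsilon_k^2=\infty$, then from every starting point, problem (11) has an admissible run with $G_k\to0$ for which both endpoints of $\Omega$ are cluster points.*

*Proof.* By decreasing the tolerances, we may assume that $\epsilon_k\to0$ while still $\sum\epsilon_k^2=\infty$. Put $\eta_k:=\epsilon_k/\sqrt{\sigma_k}$. We use (4) with $r^k=(0,-\eta_k,0)$, called mode 1, or with $r^k=(0,0,-\eta_k)$, called mode 2. Both are admissible by Proposition 2.1. By Proposition 2.2, every resulting run is bounded and satisfies ${\rm dist}(x^k,\Omega)\to0$.

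We claim that a run which eventually stays in mode 1 has $(1,0,0,0)$ as a cluster point. Otherwise, $s_2^k\ge\delta>0$ for all large $k$. Inclusion (4) provides subgradients $(\alpha_i^k,\beta_i^k)$ of the Euclidean norm at $(s_i^{k+1},t_i^{k+1})$ such that
$$
(s_1^{k+1}-s_2^{k+1})-(s_1^k-s_2^k)=\sigma_k(\alpha_2^k-\alpha_1^k),\tag{13}
$$
$$
t_1^{k+1}+\beta_1^k+(1+\tau)(t_1^{k+1}-t_1^k)/\sigma_k=\eta_k,\tag{14}
$$
$$
t_2^{k+1}+\beta_2^k+(1+\tau)(t_2^{k+1}-t_2^k)/\sigma_k=0.\tag{15}
$$

Multiply (15) by $\sigma_kt_2^{k+1}$. Since $\beta_2^kt_2^{k+1}\ge0$, we get
$$
\sigma_k(t_2^{k+1})^2\le\tfrac{1+\tau}2\big((t_2^k)^2-(t_2^{k+1})^2\big),
$$
so $\sum\sigma_k(t_2^{k+1})^2<\infty$. For large $k$ we have $\alpha_2^k\in(0,1]$ and $1-\alpha_2^k\le(\beta_2^k)^2\le(t_2^{k+1}/\delta)^2$. Hence $\sum\sigma_k(1-\alpha_2^k)<\infty$.

Summing (13) and using the boundedness of the run gives $\sum\sigma_k(1-\alpha_1^k)<\infty$. Since $(\beta_1^k)^2\le1-(\alpha_1^k)^2\le2(1-\alpha_1^k)$, it follows that $\sum\sigma_k(\beta_1^k)^2<\infty$.

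Now $t_1^{k+1}=\|(s_1^{k+1},t_1^{k+1})\|\,\beta_1^k$, so $\sum\sigma_k(t_1^{k+1})^2<\infty$. As $\sigma_k\ge\sigma_0$, we also have $\sum(t_1^{k+1}-t_1^k)^2/\sigma_k<\infty$. Equation (14) then yields $\sum\epsilon_k^2=\sum\sigma_k\eta_k^2<\infty$. This contradiction proves the claim.

By symmetry, a run that eventually stays in mode 2 has $(0,0,1,0)$ as a cluster point. Now alternate the modes, ending the $j$-th phase when the iterate is within $1/j$ of the corresponding endpoint. Every phase ends, and both endpoints are cluster points. ∎

**Remark 3.** By (12) and Hoffman's bound, (11) has quadratic growth around $\Omega$ on bounded sets. By convexity, it satisfies the error bound condition of [12, Theorem 2.1(2)]. That error bound therefore cannot replace the PLQ assumption in Theorem 3.3.

In fact, vanishing gaps are insufficient for every nonpolyhedral group norm.

**Proposition 4.3.** *Let $N$ be a norm on $\mathbb R^d$, and let $p(x_1,x_2)=N(x_1)+N(x_2)$. Fix $\tau$ and $\{\sigma_k\}$. The following statements are equivalent.*

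1. *The unit ball of $N$ is a polytope.*
2. *For all $A$ and $b$, every run for $\frac12\|Ax-b\|^2+p(x)$ with $G_k\to0$ converges.*

*Proof.* Theorem 3.3 shows that the first statement implies the second. If the unit ball is not a polytope, it has infinitely many extreme points. Choose extreme points $v_j\to v$ with $v_j\ne\pm v$, and subgradients $z_j\in\partial N(v_j)$. After passing to a subsequence, $z_j\to z$.

Let $A$ be the orthogonal projector onto $(v,-v)^\perp$. Put $\bar x_j:=(v_j,0)$ for odd $j$ and $\bar x_j:=(0,v_j)$ for even $j$, and let $b_j:=A\bar x_j+(z_j,z_j)$. Since $A(v,0)=A(0,v)$, the vectors $b_j$ converge to some $b$.

We have $A^T(b_j-A\bar x_j)=(z_j,z_j)\in\partial p(\bar x_j)$, so $\bar x_j$ solves the problem with data $b_j$. It is the only solution. Indeed, all solutions share the values of $Ax$ and $p(x)$. For odd $j$, another solution would thus be $(v_j-tv,tv)$ with $t\ne0$ and $N(v_j-tv)+|t|=1$. Then $v_j$ would be a convex combination of ${\rm sign}(t)v$, with weight $|t|$, and a point of the unit ball. Extremality would force $v_j=\pm v$. The case of even $j$ is symmetric.

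Now consider the problem with data $b$, and use $r^k=b-b_j$ in (4) during phase $j$. These are exact PPA steps for the data $b_j$, so they approach $\bar x_j$ by Proposition 2.3. End the phase when $\|x^k-\bar x_j\|\le1/j$. In phase $j$, Proposition 2.1 gives $G_k\le\|b-b_j\|^2/2$. Hence $G_k\to0$, while $(v,0)$ and $(0,v)$ are both cluster points. ∎

### 4.3 A construction for flat strictly convex losses

It remains to move a run along $\Omega$ when the tolerances are square summable and the loss is strictly convex. We use a feasible set with infinitely many slightly tilted faces. The run leaves $\Omega$, slides along one face, and returns to a slightly different solution.

**Proposition 4.4.** *Let $\tau>0$ and $K:=18(1+\tau)/\sqrt\tau$. Let $h$ be a convex $C^2$ function on $\mathbb R^5$ with unique minimizer $0$. Suppose that there are numbers $\rho_j\in(0,1]$ and disjoint finite intervals of nonnegative integers, ordered as $W_{1,1}<W_{1,2}<W_{1,3}<W_{2,1}<\cdots$, such that for all $j\ge1$ and $i\in\{1,2,3\}$,*
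$$
\rho_j\sum_{k\in W_{j,i}}\epsilon_k\ge K,\tag{16}
$$
$$
\sigma_k\|\nabla h(y)\|\le\tfrac12\sqrt\tau\,\epsilon_k\quad\text{whenever }k\in W_{j,i}\text{ and }\|y\|\le4\rho_j.\tag{17}
$$
*Let $A(s,y)=y$ on $\mathbb R\times\mathbb R^5$ and $c=0$. Then there is a closed convex set $S$ such that (1), with $p$ the indicator function of $S$, has $\Omega=[0,1]\times\{0\}$ and an admissible run that visits both endpoints of $\Omega$ infinitely often.*

*Proof.* For $l\ge1$, let layer $l$ consist of the $4^l$ points $2^{-l}(i_1,i_2,2)\in[0,1]^3$ with integers $0\le i_1,i_2<2^l$. List all points, layer after layer, as $\omega_1,\omega_2,\dots$. Put $\gamma_j:=4^{-l}$ if $\omega_j$ is in layer $l$. The numbers $\gamma_j$ sum to $1$ over each layer, and $\|\omega_i-\omega_j\|^2\ge\gamma_i$ for $i\ne j$. Define vectors in $\mathbb R^5$ by
$$
\xi_j:=(1,\ \omega_j,\ \|\omega_j\|^2),\qquad n_j:=(\gamma_j-\|\omega_j\|^2,\ 2\omega_j,\ -1).
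$$
Then $\|\xi_j\|\le4$, $\|n_j\|\le5$ and $\langle n_i,\xi_j\rangle=\gamma_i-\|\omega_i-\omega_j\|^2$. In particular,
$$
\langle n_j,\xi_j\rangle=\gamma_j,\qquad\langle n_i,\xi_j\rangle\le0\quad(i\ne j).\tag{18}
$$

Let $\ell_j(s):=s$ if $\omega_j$ is in an odd layer, and $\ell_j(s):=1-s$ otherwise. Write $\ell_j'=\pm1$ for its slope, and set
$$
S:=\big\{(s,y):0\le s\le1,\ \langle n_j,y\rangle\le\gamma_j\rho_j\ell_j(s)\text{ for all }j\big\}.
$$
This set contains $[0,1]\times\{0\}$, which therefore equals $\Omega$. By (18), it also contains $(s,t\xi_j)$ whenever $0\le s\le1$ and $0\le t\le\rho_j\ell_j(s)$. Constraint $j$ is active when $t=\rho_j\ell_j(s)$.

Put $s_0:=0$ and $s_j:=s_{j-1}+\gamma_j\ell_j'$. These numbers go from $0$ to $1$ over each odd layer, and back to $0$ over each even layer. Start the run at $(0,0)$. During $W_{j,1}$, $W_{j,2}$ and $W_{j,3}$, respectively, let it traverse the three segments
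$$
(s_{j-1},0)\ \to\ \big(s_{j-1},\rho_j\ell_j(s_{j-1})\xi_j\big)\ \to\ \big(s_j,\rho_j\ell_j(s_j)\xi_j\big)\ \to\ (s_j,0).
$$
At all other times the run rests in $\Omega$, which is admissible with $r^k=0$.

At step $k\in W_{j,i}$, the run covers the fraction $\theta_k:=\epsilon_k/\sum_{k'\in W_{j,i}}\epsilon_{k'}$ of its segment. By (16), $\theta_k\le\rho_j\epsilon_k/K$. Writing $x^k=(s^k,y^k)$, we have
$$
\|y^{k+1}\|\le4\rho_j,\qquad\|y^{k+1}-y^k\|\le4\theta_k\le4\epsilon_k/K .
$$
Put $\alpha_k:=\theta_k/\rho_j$ on the middle segment and $\alpha_k:=0$ on the other two, so that $\alpha_k\le\epsilon_k/K$. Constraint $j$ is active along the middle segment. Hence, on all three segments,
$$
\alpha_k(-\gamma_j\rho_j\ell_j',\,n_j)\in\mathcal N_S(x^{k+1}),\qquad s^{k+1}-s^k=\alpha_k\gamma_j\rho_j\ell_j' .
$$
Since $\mathcal M(s,y)=(s,(1+\tau)y)$, inclusion (4) holds with
$$
\sigma_kr^k=-\sigma_k\nabla h(y^{k+1})-\alpha_kn_j-(1+\tau)(y^{k+1}-y^k).
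$$
By (17), $\sigma_k\|r^k\|\le\frac12\sqrt\tau\epsilon_k+9(1+\tau)\epsilon_k/K=\sqrt\tau\epsilon_k$. Proposition 2.1 with $\mu=0$ shows that the step is admissible. ∎

## 5. The exact conditions on the tolerances

We can now match the convergence results with the examples.

**Theorem 5.1.** *Fix $\tau>0$ and a positive nondecreasing sequence $\{\sigma_k\}$. For each class of solvable problems (1) in Table 1, a positive sequence $\{\epsilon_k\}$ is safe if and only if it satisfies the condition in the table. The same holds if each class is restricted to problems with compact $\Omega$.*

*Proof.* Summable tolerances are safe by [12, Theorem 2.1(1)], whose proof uses only that $\Omega$ is nonempty. Proposition 4.1(2) shows that summability is necessary throughout the first row. The two entries $\epsilon_k^2/\sigma_k\to0$ follow from Theorem 3.3 and Proposition 4.1(1). The entry $\sum\epsilon_k^2<\infty$ follows from Proposition 2.3 with $q=2$ and Proposition 4.2.

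It remains to prove necessity for strictly convex losses and general regularizers. Let $\sum\epsilon_k=\infty$. Put $\rho_j:=1/j$, and choose successive intervals satisfying (16). Let $\beta_j>0$ be the minimum of $\sqrt\tau\epsilon_k/(2\sigma_k)$ over $k\in W_{j,1}\cup W_{j,2}\cup W_{j,3}$. Define
$$
h(y):=\sum_{i\ge1}\frac{\min\{1,\beta_1,\dots,\beta_i\}}{48\cdot2^i}\,\big(\|y\|-4/i\big)_+^3 .
$$
Each function $(\|y\|-4/i)_+^3$ is $C^2$, with Hessian of norm at most $6\|y\|$. Hence $h$ is $C^2$. It is a strictly increasing, strictly convex function of $\|y\|$, so it is strictly convex with unique minimizer $0$.

If $\|y\|\le4/j$, only the terms with $i>j$ contribute, and $\|\nabla h(y)\|\le\beta_j\sum_{i>j}2^{-i}\le\beta_j$. Thus (17) holds, and Proposition 4.4 gives a nonconvergent admissible run. All the examples used have compact $\Omega$. ∎

The next theorem interpolates between the last two entries of the right-hand column. It also decides the borderline exponent.

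**Theorem 5.2.** *Let $\tau>0$, $q\ge2$, $\nu\ge0$, $a>0$ and $\sigma_k=(k+1)^\nu$. Consider the solvable problems (1) whose loss has growth of order $q$ and whose regularizer is arbitrary. The tolerances $\epsilon_k=(k+1)^{-a}$ are safe for this class if and only if*
$$
a>\max\Big\{\frac12,\ 1-\frac{1+\nu}{q}\Big\}.
$$

*Proof.* The stated inequality is equivalent to the convergence of the series in Proposition 2.3, so it is sufficient. If $a\le1/2$, Proposition 4.2 gives a counterexample, because the least squares loss has growth of every order $q\ge2$.

Suppose that $1/2<a\le1-(1+\nu)/q$. Then $a<1$ and $(1-a)(q-1)\ge a+\nu$. Take $h(y)=\mu\|y\|^q/q$ on $\mathbb R^5$, with $\mu>0$ to be chosen. This $C^2$ loss has growth of order $q$. Indeed, (6) is immediate at $\bar y=0$, and at other points it follows from strict convexity and the positive definiteness of the Hessian.

Put
$$
T_j:=8^{j+j_0},\qquad\rho_j:=8KT_j^{a-1},\qquad W_{j,i}:=\{k:2^{i-1}T_j\le k+1<2^iT_j\},
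$$
where the integer $j_0$ is so large that every $\rho_j\le1$. Each interval has at least $T_j$ elements, and $\epsilon_k\ge T_j^{-a}/8$ on it. This gives (16). For $k\in W_{j,i}$ and $\|y\|\le4\rho_j$,
$$
\frac{\sigma_k\|\nabla h(y)\|}{\epsilon_k}\le\mu(8T_j)^{a+\nu}(32K)^{q-1}T_j^{-(1-a)(q-1)}\le\mu\,8^{a+\nu}(32K)^{q-1}.
$$
Thus (17) holds for small $\mu$, and Proposition 4.4 gives a nonconvergent admissible run. ∎

## 6. Conclusion

We have determined how far the summability assumption in the global convergence theorem of [12] can be weakened for each class in Table 1. In the generality in which that theorem is stated, it cannot be weakened. For exclusive lasso linear and logistic regression, vanishing duality gaps are enough, whereas the group lasso requires square summable tolerances.

These results concern criterion (A) alone, and the counterexamples use the freedom that it leaves to the inner solver. We do not claim that the semismooth Newton solver of [12] produces these runs, or that they satisfy the additional relative criterion (B) of that paper.
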